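# Exact minimax risk and sharp two-point laws for heterogeneous information fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax error, including its leading constant, for deciding between two arbitrary sets of Gaussian means. If the sets are at distance $R$ and $\rho$ is the largest Hellinger affinity between their mixtures, the error is $\sqrt{2/\pi}\,\rho/R$, with relative remainder $O(\Lambda/R)$. One may take $\Lambda=d\log(dR)$ for arbitrary subsets of $\mathbb R^d$, and $\Lambda=1+\log N$ for unions of $N$ convex sets in any dimension. The range $\log N=o(R)$ is best possible. A companion formula gives the squared risk of an arbitrary bounded target on separated branches. We then solve the associated extremal problem: in every fixed dimension $d\ge2$, a point and a surrounding sphere are asymptotically the hardest pair of sets at a given distance. Finally, let $\mathcal S$ be Le Cam's two-point bound for a target of diameter at most one. In every model, the minimax risk is at most $(\pi\kappa_d+o(1))\{8\log(1/\mathcal S)\}^{(d-1)/4}\mathcal S$, and the explicit constant $\pi\kappa_d$ cannot be reduced. The results hold for all allocations and require no regularity of the response maps.

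## 1. Introduction

When several sources observe a common parameter, the estimation risk is often decided by rare confusions between distant parameter values. The usual way to assess this risk is to examine one competing pair at a time. Each pair has an exact Gaussian error probability, and requiring that probability to be small imposes a linear constraint on the source counts.

Rasooli and Narimani [1] showed both the strength and the limit of this approach. For a scalar nuisance curve with finitely many nontangential crossings, pairwise bounds give the minimax risk up to constants at every allocation. For a nuisance direction on a sphere, they miss an unbounded factor, which depends on more than minimum distance and orbit dimension. Rotational symmetry makes that factor computable in their example.

Two questions remain. What determines the factor when the nuisance has no symmetry or smoothness? How large can the factor be over all models?

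This paper answers both, with exact constants. The factor is determined by the Hellinger affinity between mixtures (Theorems 1 and 2). The uncalibrated sphere of [1] asymptotically maximizes it among all pairs of sets (Theorem 4). The same example is extremal among all estimation problems with a bounded target (Theorem 5). A designer may therefore use pairwise constraints in any model, provided the risk level is lowered by an explicit safety factor, and no smaller factor works for all models (Corollary 6).

## 2. Related work and contribution

Le Cam and Birgé developed testing by Hellinger affinities between convex hulls [2,3]. Their inequalities give $\rho^2/4\le\mathcal E\le\rho/2$ for the minimax error $\mathcal E$. For two convex sets of Gaussian means, the closest pair is exactly least favourable [4]. Goldenshluger, Juditsky and Nemirovski [5] bound the error for unions of convex sets by the spectral norm of a matrix of pairwise affinities. These general bounds do not identify the prefactor of a small error probability for nonconvex sets.

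Exact prefactors for simple hypotheses go back to Bahadur and Ranga Rao [6]. Large deviations for composite parametric hypotheses are studied in [7], and composite error exponents in [8,9]. The closest predecessor of Theorem 1 is [1, Proposition 8], which treats one family of spherical orbits by a Laplace expansion. A Hellinger affinity appears there as the calibration constant. Theorem 1 shows that this reflects a general law.

For estimation, two-point bounds give the correct order for linear functionals on convex classes [10,11]. Cai and Low [12] treat unions of convex classes. Yang and Wu [13] obtain exact global constants near nonidentification, where the hardest alternatives stay at bounded statistical distance. Here the hardest alternatives may be far apart. Theorem 2 is a minimax form of the division into local and interval errors used in signal processing [14]. Theorem 5 gives the exact worst-case loss of the two-point method when the only restrictions are the observation dimension and a bounded target.

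The proofs borrow Stein's equation [15] and the use of integration by parts to control densities [16]. Comparing areas with volumes inside Voronoi cells is a device from the theory of parallel sets [17]. The orthogonal spheres in Appendix S3 are the Lenz configurations of distance geometry [18].

## 3. Experiment and an exact risk theorem

Let $\Theta$ be any set. Source $j$ has a known response $G_j:\Theta\to\mathbb R^{d_j}$ and is observed $n_j\ge0$ times in independent standard Gaussian noise. By sufficiency, the experiment is equivalent to
$$
X\sim N(m(\theta),I_d),\qquad m(\theta)=(\sqrt{n_j}\,G_j(\theta))_j,\qquad d=\sum_jd_j. \tag{1}
$$
The target $T(\theta)$ takes values in a Euclidean space and is scaled so that its range has diameter at most one. Its minimax risk is
$$
\mathcal R=\inf_{\widehat T}\sup_\theta\mathbb E_\theta|\widehat T-T(\theta)|^2 .
$$
All results below are uniform over the maps $m$ and $T$, and hence over allocations.

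Write $\phi$ for the standard Gaussian density and $\Phi$ for the normal distribution function. Priors have finite support unless otherwise stated, and $p_\mu=\sum_a\mu(a)\phi(\cdot-a)$.

Let $A,B\subset\mathbb R^d$ be nonempty sets at distance $R$. Let $\mathcal E(A,B)$ be the infimum, over randomized tests, of the largest error probability at a mean in $A\cup B$. Define
$$
\rho(A,B)=\sup_{\mu,\nu}\int\sqrt{p_\mu p_\nu}, \tag{2}
$$
where $\mu$ and $\nu$ are probability priors on $A$ and $B$. Point masses give $\rho\ge e^{-R^2/8}$.

Let $N(A,B)\le\infty$ be the least $N$ such that $A$ and $B$ can be covered by convex sets $A_1,\dots,A_N$ and $B_1,\dots,B_N$, respectively, with
$$
\operatorname{dist}(A_i,B_j)^2\ge R^2-1\qquad\text{for all }i,j. \tag{3}
$$
This holds if each set is a union of $N$ convex sets. It also holds if each is a union of $N$ sets of diameter at most one. Indeed, for independent random points $a,b$ in two such pieces,
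$$
|\mathbb Ea-\mathbb Eb|^2=\mathbb E|a-b|^2-\mathbb E|a-\mathbb Ea|^2-\mathbb E|b-\mathbb Eb|^2\ge R^2-1,
$$
so the convex hulls of the pieces satisfy (3).

**Theorem 1 (exact discrimination law).** Let $A,B\subset\mathbb R^d$ be at distance $R\ge2$, and put $\Lambda=\min\{1+\log N(A,B),\ d\log(dR)\}$. Then
$$
\mathcal E(A,B)=\sqrt{\frac2\pi}\,\frac{\rho(A,B)}R\left\{1+O\!\left(\frac\Lambda R\right)\right\}, \tag{4}
$$
with an absolute implied constant. If the target is $0$ on $A$ and $1$ on $B$, then $\mathcal R$ satisfies (4) with $\sqrt{\pi/8}$ in place of $\sqrt{2/\pi}$.

Since $\Phi(-R/2)\sim\sqrt{2/\pi}\,e^{-R^2/8}/R$, the nuisance multiplies the pairwise error by asymptotically $e^{R^2/8}\rho$ whenever $\Lambda=o(R)$. Under the same condition, the squared risk of a label is asymptotically $\pi/4$ times its classification error.

For a general target, suppose that $\Theta$ is divided into $M\ge2$ branches $\Theta_k$ whose mean images have least mutual distance $R\ge2$. Suppose each image is covered by $N$ convex sets, with (3) between different branches. Let $\bar\rho$ be the largest affinity (2) between two images.

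For a prior $\mu$, let $\mu_k$ be its unnormalized restriction to $\Theta_k$. Denote the mixture density of $\mu_k$ by $p_k$, its posterior target mean by $\bar T_k$, and its Bayes risk by
$$
\mathcal B(\mu_k)=\int\inf_t\sum_\theta\mu_k(\theta)\,\phi(x-m(\theta))\,|T(\theta)-t|^2\,dx .
$$

**Theorem 2 (target risk on separated branches).** If $\log N\le R$, then
$$
\mathcal R=\sup_\mu\left\{\sum_k\mathcal B(\mu_k)+\frac{\sqrt{\pi/2}}R\sum_{k<l}\int|\bar T_k-\bar T_l|^2\sqrt{p_kp_l}\right\}+O\!\left(\frac{(1+\log N)\,\bar\rho}{R^2}\right). \tag{5}
$$
The supremum is over probability priors, and the implied constant depends only on $M$.

The first sum is the risk when the branch is known. The second is the cost of ambiguity between branches. The remainder is $o(\mathcal R)$ if $1+\log N=o(R)$ and the target gaps between branches are bounded below.

### 3.1 Proof mechanism

For two mixtures $p,q$, put $L=\log(q/p)$. The Bayes risks for the two losses are the integrals of
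$$
\min(p,q)=\sqrt{pq}\,e^{-|L|/2},\qquad \frac{pq}{p+q}=\frac{\sqrt{pq}}{2\cosh(L/2)}. \tag{6}
$$
The two functions of $L$ on the right have integrals $4$ and $\pi$. It therefore suffices to show that, under the law proportional to $\sqrt{pq}$, the density of $L$ near zero is about $1/(\sqrt{2\pi}R)$.

The difficulty is that the priors are arbitrary. We draw $X$ from that law, draw one mean from each posterior, and take the direction separating their convex pieces. Exponential moments show that both posteriors are concentrated in this direction on the scale $\Lambda/R$, however widely they spread in other directions. Stein's identity along this random direction then gives the density of $L$. Appendices S1 and S2 contain the details.

## 4. Explicit affinities and the boundary of the exact law

The maximization in (2) is concave, and in several cases it can be carried out.

**Proposition 3 (evaluation and sharpness).**

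(a) If $A$ and $B$ are orbits of one compact group of orthogonal maps, then $\rho$ is the affinity between their two Haar mixtures.

(b) For all sets, $\rho(A\times A',B\times B')=\rho(A,B)\,\rho(A',B')$.

(c) Suppose that $A$ and $B$ each have at most $N$ points, and that distinct points of the same set are at least $s$ apart. For the matrix $K=(e^{-|a-b|^2/8})_{a\in A,\,b\in B}$,
$$
\rho\le\|K\|_{\rm op}\le(1+2N^3e^{-s^2/32})\,\rho .
$$

(d) Fix $c>0$. Let $A=\{0\}$, and let $B$ consist of $N=\lfloor e^{cR}\rfloor$ orthogonal vectors of length $R$. Then
$$
\limsup_{R\to\infty}\frac{\mathcal E(A,B)}{\sqrt{2/\pi}\,\rho/R}\le e^{-c^2/2}<1 .
$$

Part (a) reduces every pair of compact orbits to a single integral, including the calibration experiment of [1]. Part (b) is Le Cam's product rule [2]. With Theorem 1, it shows that the penalties for separate nuisances multiply. Part (c) shows that the spectral bound of [5], multiplied by $\sqrt{2/\pi}/R$, is asymptotically exact for well-separated constellations. Part (d) shows that the range $\log N=o(R)$ cannot be enlarged.

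## 5. The hardest nuisance and a sharp two-point law

Fix $d\ge2$, and define
$$
\kappa_d=\frac{2^{3/2-d}\,\pi^{1/4}}{\sqrt{\Gamma(d/2)}}. \tag{7}
$$

**Theorem 4 (the hardest pair at a given distance).** As $R\to\infty$,
$$
\sup_{\substack{A,B\subset\mathbb R^d\\ \operatorname{dist}(A,B)\ge R}}\mathcal E(A,B)\ \sim\ \kappa_dR^{(d-1)/2}\,\Phi(-R/2). \tag{8}
$$
A point and the sphere of radius $R$ about it attain this value asymptotically. Conversely, suppose that pairs at distance at least $R$, with $\operatorname{diam}(A\cup B)=O(R)$, attain it asymptotically. Then some point of one set is the centre of a sphere of radius $R$ that lies entirely within distance $o(R)$ of the other set.

For a general experiment (1), define the two-point profile
$$
\mathcal S=\sup_{\theta,\theta'}\tfrac14|T(\theta)-T(\theta')|^2\,\Phi\{-\tfrac12|m(\theta)-m(\theta')|\}. \tag{9}
$$
Nearest-target classification gives $\mathcal R\ge\mathcal S$. The estimation floor and the discrimination profile in [1, Theorem 1] both come from particular pairs in (9), so that theorem gives $\mathcal R\asymp\mathcal S$ for its class of curves. The next result covers every model.

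**Theorem 5 (sharp converse to the two-point bound).** As $s\downarrow0$,
$$
\sup\{\mathcal R:\mathcal S\le s\}\ \sim\ \pi\kappa_d\{8\log(1/s)\}^{(d-1)/4}\,s. \tag{10}
$$
The supremum is over all experiments (1) of dimension $d$ and all targets of diameter at most one.

No separation into branches is assumed. The maps may be discontinuous, and ambiguities may occur at every distance scale.

To prove Theorem 4, we rescale the priors by $R$. The affinity is then bounded in terms of the mass of the pairs at unit distance and the volume swept out by the segments joining them. Up to a null set, these pairs form countably many product sets. A product sweeps out positive volume only when one factor is a single point, so only point–sphere configurations contribute.

For Theorem 5, one point may compete with parts of several concentric spheres. A nearer competitor screens any farther one on the same ray, so their solid angles add up to at most one full sphere. Appendices S3 and S4 give the proofs.

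The restriction $d\ge2$ is needed in Theorem 4. By Proposition 3(c), long alternating progressions on the line give factors approaching $2$, whereas $\kappa_1=\sqrt2$.

## 6. Acquisition laws valid for every model

The requirement $\mathcal S\le s$ is a family of linear constraints on the counts:
$$
\sum_jn_j|G_j(\theta)-G_j(\theta')|^2\ge4\left[\Phi^{-1}\!\left(\frac{4s}{|T(\theta)-T(\theta')|^2}\right)\right]^2
\quad\text{whenever }|T(\theta)-T(\theta')|^2>8s. \tag{11}
$$
These constraints with $s=\delta$ are necessary for $\mathcal R\le\delta$.

**Corollary 6 (universal acquisition thresholds).** Fix $d\ge2$ and $\varepsilon\in(0,1)$, and put $\ell=\log(1/\delta)$.

(a) For $\delta$ below a threshold depending only on $d$ and $\varepsilon$, the constraints (11) with
$$
s=\frac{(1-\varepsilon)\,\delta}{\pi\kappa_d(8\ell)^{(d-1)/4}} \tag{12}
$$
imply $\mathcal R\le\delta$ in every model. The implication fails for some model if $1-\varepsilon$ is replaced by $1+\varepsilon$.

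(b) The infimum of the squared distances that guarantee $\mathcal E\le\delta$ for all pairs of sets is
$$
8\ell+2(d-3)\log(8\ell)+8\log(\sqrt{2/\pi}\,\kappa_d)+o(1). \tag{13}
$$

Part (a) follows by substituting (12) into (10), since $\log(1/s)\sim\ell$. For part (b), put $h=R^2$ in (8) and solve $\sqrt{2/\pi}\,\kappa_dh^{(d-3)/4}e^{-h/8}=\delta\{1+o(1)\}$.

For source costs $c_j$, the least cost $\sum_jc_jn_j$ of attaining risk $\delta$ therefore lies between the values of two integer programs with linear constraints. Both use (11), one at level $\delta$ and the other at level (12).

## 7. Scope and consequences for design

A designer who knows only pairwise separations can use (11)–(12). A designer who can evaluate (2) obtains the actual discrimination penalty of the model and can avoid the worst-case surcharge.

The noise is Gaussian with known covariance, and the counts are fixed in advance. Theorems 1 and 2 are variational formulas, which need not have closed forms. Theorems 4 and 5 keep the dimension fixed and give no convergence rate. The upper bounds use minimax duality, so they do not supply a certified algorithm of the kind constructed in [1] for a specific model.

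## 8. Conclusion

The cost of a nuisance parameter in rare Gaussian discrimination is, to leading order, its excess Hellinger affinity. This holds without convexity, smoothness or symmetry. In fixed dimension $d\ge2$ the cost is asymptotically largest for an unknown direction, and that example also determines the largest possible gap between minimax estimation risk and the two-point bound.

---

# Appendices: complete proofs

| Main result | Proof |
|---|---|
| Theorems 1 and 2 | S1, S2.1–S2.3 |
| Proposition 3 | S2.4 |
| Theorem 4 | S3 |
| Theorem 5 | S4 |

We use Ky Fan's minimax theorem [19]. It allows infimum and supremum to be exchanged for a function that is convex and lower semicontinuous in the minimizing variable, on a compact convex set, and concave in the maximizing variable. Tests form a weak-star compact convex subset of $L^\infty$. So do estimators with values in the closed convex hull of $T(\Theta)$. Hence
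$$
\mathcal E(A,B)=\sup\int\min(p_\mu,p_\nu),\qquad \mathcal R=\sup_\mu\mathcal B(\mu). \tag{S0}
$$
In the first supremum, $\mu$ and $\nu$ are carried by $A$ and $B$, and their masses sum to one. Over the same pairs, $\sup\int\sqrt{p_\mu p_\nu}=\rho/2$.

## S1. A local limit theorem for the mixture likelihood ratio

In this appendix $C$ denotes an absolute constant.

**Lemma S1.** Let $r\ge1$, and let $A_i,B_j$, $1\le i,j\le N$, be convex sets with $\operatorname{dist}(A_i,B_j)\ge r$. Let $\mu,\nu$ be nonzero priors of mass at most one on $\bigcup A_i$ and $\bigcup B_j$. Put
$$
p=p_\mu,\qquad q=p_\nu,\qquad L=\log(q/p),\qquad\rho_0=\int\sqrt{pq}.
$$
Let $g$ be continuous with $|g(t)|\le e^{-|t|/2}$. Let $w:\mathbb R^d\to[0,1]$ be a $C^1$ function such that, for every unit vector $u$,
$$
|\partial_uw(x)|^2\le8\{\operatorname{Var}_\mu(u\cdot a\mid x)+\operatorname{Var}_\nu(u\cdot b\mid x)\}, \tag{S1.1}
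$$
where the variances are taken under the two posteriors. Then
$$
\left|\int g(L)\,w\sqrt{pq}-\frac{\int g}{\sqrt{2\pi}\,r}\int w\sqrt{pq}\right|\le C\,\frac{1+\log N}{r^2}\max(\rho_0,e^{-r^2/8}).
$$

**Proof.** Put $\lambda=1+\log N+\log_+(e^{-r^2/8}/\rho_0)$. Since $x\log_+(y/x)\le y$, it suffices to bound the left side by $C\rho_0\lambda/r^2$. This is trivial if $\lambda>r^2$. Assume therefore that $\epsilon:=\lambda/r\le r$.

### A. A random separating direction

Let $X$ have density $\sqrt{pq}/\rho_0$. Given $X$, draw $a,a'$ from the posterior of $\mu$ and $b,b'$ from the posterior of $\nu$, all independently. The triple $(X,a,b)$ has density
$$
\gamma(x,a,b)=\frac{\mu(a)\nu(b)\phi(x-a)\phi(x-b)}{\rho_0\sqrt{p(x)q(x)}} .
$$
Assign each atom to one convex piece containing it. For each $i,j$ there are a unit vector $u_{ij}$ and a number $c_{ij}$ such that
$$
u_{ij}\cdot y\le c_{ij}-r/2\ \text{ on }A_i,\qquad u_{ij}\cdot y\ge c_{ij}+r/2\ \text{ on }B_j .
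$$
One may take the direction of the shortest vector in the closure of $B_j-A_i$.

Let $u,c$ correspond to the pieces containing $a$ and $b$, and define
$$
z=u\cdot X-c,\qquad \alpha=c-\tfrac r2-u\cdot a\ge0,\qquad\beta=u\cdot b-c-\tfrac r2\ge0,
$$
$$
D=L(X)-rz,\qquad\xi=X-a-\tfrac r2u,\qquad\zeta=X-b+\tfrac r2u .
$$
Let $\|y\|_*$ be the maximum of $|v\cdot y|$ over the normalized nonzero differences $v$ of two vectors $u_{ij},u_{kl}$, with an empty maximum equal to zero. There are at most $N^4$ such $v$, so $\int e^{\|y\|_*^2/4}\phi(y)\,dy\le\sqrt2N^4$.

Set
$$
Y_1=-\tfrac12D+\tfrac12r\alpha+\tfrac14\|\xi\|_*^2,\qquad Y_2=\tfrac12D+\tfrac12r\beta+\tfrac14\|\zeta\|_*^2 .
$$
The variable $Y_1$ depends only on $X$, $a$ and the index $j$ of $b$. Their joint density is at most $\rho_0^{-1}\mu(a)\phi(x-a)e^{L(x)/2}$. Completing the square gives $\phi(x-a)e^{rz/2+r\alpha/2}=e^{-r^2/8}\phi(\xi)$. Summing over $a$ and $j$, we obtain
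$$
\mathbb Ee^{Y_1}\le\sqrt2\,N^5e^{-r^2/8}/\rho_0\le e^{5\lambda}.
$$
The same bound holds for $Y_2$ by symmetry. The positive parts of $Y_1$ and $Y_2$ therefore have $L^2$ norm at most $C\lambda$. Moreover $|D|/2\le\max(Y_1,Y_2)$, and $D$ cancels in $Y_1+Y_2$. Hence
$$
Q:=|D|+r\alpha+r\beta+\|\xi\|_*^2+\|\zeta\|_*^2\qquad\text{satisfies}\qquad\mathbb EQ^2\le C\lambda^2. \tag{S1.2}
$$

### B. Posterior concentration in that direction

The triple $(X,a',b)$ has the same law as $(X,a,b)$. Mark the quantities built from it with primes. Since $\zeta-\zeta'=r(u-u')/2$,
$$
\tfrac r2|u-u'|=\|\zeta-\zeta'\|_*\le\|\zeta\|_*+\|\zeta'\|_* .
$$
We also have
$$
a'-a=\xi-\xi'+\tfrac r2(u-u'),\qquad u\cdot\xi=z+\alpha,\qquad z-z'=(D'-D)/r .
$$
Combining these identities gives
$$
u\cdot(a'-a)=\frac{D'-D}r+\alpha-\alpha'-(u-u')\cdot\xi'+\frac r4|u-u'|^2 .
$$
Because $|(u-u')\cdot\xi'|\le|u-u'|\,\|\xi'\|_*$, the right side is at most $C(Q+Q')/r$ in absolute value. The same argument applies to $u\cdot(b'-b)$. Thus
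$$
\delta^2:=\mathbb E\big[(u\cdot(a'-a))^2+(u\cdot(b'-b))^2\,\big|\,X,a,b\big]\qquad\text{satisfies}\qquad\mathbb E\delta^2\le C\epsilon^2. \tag{S1.3}
$$

Let $\partial$ denote differentiation in $x$ along $u$, with $a,b$ held fixed. Let $\bar a(x),\bar b(x)$ be the posterior means. Then $\nabla\log p=\bar a-x$ and $\nabla^2\log p=\operatorname{Cov}_\mu(a\mid x)-I$, and similarly for $q$. Put $W=L/r$ and $J=\partial W=u\cdot(\bar b-\bar a)/r$. Since $u\cdot(b-a)=r+\alpha+\beta$, and using (S1.1) for $w$,
$$
|J-1|\le\frac{\alpha+\beta+2\delta}r,\qquad|\partial J|\le\frac{\delta^2}r,\qquad|\partial w|\le3\delta. \tag{S1.4}
$$
Direct differentiation gives
$$
\partial\log\gamma=-z+\tfrac12(\beta-\alpha)+\tfrac12u\cdot(a-\bar a+b-\bar b).
$$
Since $W=z+D/r$, the bounds (S1.2) and (S1.3) imply
$$
\mathbb E|\partial\log\gamma+W|\le C\epsilon. \tag{S1.5}
$$

### C. Stein's identity

In this step $\phi$ is the one-dimensional density. Put $k(y)=rg(ry)$ and
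$$
\bar k=\int k\phi=\frac{\int g}{\sqrt{2\pi}}+O(r^{-2}),\qquad f(y)=\frac1{\phi(y)}\int_{-\infty}^y(k-\bar k)\phi .
$$
Then $f'(y)-yf(y)=k(y)-\bar k$. For $y\ge0$, integrating over $[y,\infty)$ instead gives
$$
|f(y)|\le2e^{-ry/2}+|\bar k|\,\Phi(-y)/\phi(y).
$$
The case $y\le0$ is symmetric. Hence $|f(y)|\le C/(1+|y|)$ and $|f'|\le Cr$.

Fix a smooth compactly supported function $\eta$ with $\eta(t)=1/t$ on $[1/2,2]$. It satisfies $|\eta(t)-1|\le C|t-1|$ and $|t\eta(t)-1|\le C(t-1)^2$.

For fixed $a,b$, the function $f(W)\eta(J)w\gamma$ and its derivative have Gaussian tails, so the derivative integrates to zero. Summing over $a,b$ gives
$$
0=\mathbb E\big[f'(W)J\eta(J)w\big]+\mathbb E\big[f(W)\{\eta(J)w\,\partial\log\gamma+\eta'(J)w\,\partial J+\eta(J)\,\partial w\}\big].
$$
We simplify this identity using (S1.2)–(S1.5).

- Replacing $J\eta(J)$ by $1$ costs at most $Cr\,\mathbb E(J-1)^2\le C\epsilon^2/r$.
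- Replacing $\partial\log\gamma$ by $-W$ costs at most $C\epsilon$.
- Then replacing $\eta(J)$ by $1$ in that term costs at most $C\epsilon/r$, because $Wf(W)$ is bounded.
- The last two terms are at most $C\epsilon^2/r$ and $C\epsilon$ in absolute value.

Since $\epsilon\le r$ and $r\ge1$, it follows that
$$
\big|\mathbb E[w\{rg(L)-\bar k\}]\big|=\big|\mathbb E[w\{f'(W)-Wf(W)\}]\big|\le C\epsilon .
$$
Multiplying by $\rho_0/r$ proves the lemma. ∎

## S2. Exact risk and evaluation of the affinity

### S2.1 Localization

For a prior on $\Theta$, let $F(x)$ be the integrand of $\mathcal B$. In a two-class problem, we also allow $F=\min(p,q)$ or $F=\sqrt{pq}$, where $p,q$ are the unnormalized class mixtures. Let $V$ be the supremum of $\int F$ over probability priors. Let $V_L$ be the supremum over those whose means lie in some cube of side $L$.

**Lemma S2.** For all $\ell,R>0$,
$$
V_{\ell+4R}\le V\le(1+4R/\ell)^d\,V_{\ell+4R}+2d\,e^{-R^2}.
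$$

**Proof.** The first inequality is immediate. For the second, tile $\mathbb R^d$ by cubes of side $\ell$. For $x$ in a tile, discard the atoms whose means lie outside the concentric cube of side $\ell+4R$. The discarded densities have total integral at most $2d\Phi(-2R)\le de^{-2R^2}$.

For the two Bayes integrands, $F$ decreases by at most the discarded density. For the affinity it decreases by at most $\sqrt{p''q}+\sqrt{pq''}$, where $p'',q''$ are the discarded parts. In each case the integral decreases by at most $2de^{-R^2}$.

By homogeneity, what remains on a tile contributes at most $V_{\ell+4R}$ times the prior mass of the enlarged cube. Under a uniform random shift of the tiling, these masses have expected sum $(1+4R/\ell)^d$. ∎

### S2.2 Proof of Theorem 1

Put $r=\sqrt{R^2-1}$. Then $R/r=1+O(R^{-2})$ and $e^{-r^2/8}\le e^{1/8}\rho$.

If $N(A,B)<\infty$, apply Lemma S1 with $w=1$ to the two functions in (6), and take suprema in (S0). The main terms are $4$ and $\pi$ times $\rho/(2\sqrt{2\pi}\,r)$. This proves both assertions with $\Lambda=1+\log N(A,B)$.

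For arbitrary sets, take $\ell=dR^2$ in Lemma S2. A cube of side $\ell+4R$ splits into $N$ cubes of diameter at most one, with $\log N\le Cd\log(dR)$. Lemma S1 therefore compares the localized suprema with error at most $Cd\log(dR)\,\rho/R^2$. Localization changes each supremum by a factor $1+O(1/R)$ and an additive term $2de^{-R^2}\le Cd\rho/R^2$. This proves both assertions with $\Lambda=d\log(dR)$. ∎

### S2.3 Proof of Theorem 2

With $p=\sum_kp_k$, the law of total variance gives
$$
\mathcal B(\mu)=\sum_k\mathcal B(\mu_k)+\sum_{k<l}\int|\bar T_k-\bar T_l|^2\,\frac{p_kp_l}p .
$$
Moreover,
$$
0\le\frac{p_kp_l}{p_k+p_l}-\frac{p_kp_l}p\le\sum_{h\ne k,l}\min(p_k,p_l,p_h).
$$

To bound a triple overlap, take one convex piece from each of three branches. Let $K_1,K_2,K_3$ be the convex hulls of the atoms assigned to these pieces, and let $f_1,f_2,f_3$ be their mixtures. Choose $x_0$ and $a_i\in K_i$ to minimize $\sum_i|x_0-a_i|^2$. Then $x_0$ is the centroid of the $a_i$, and $a_i$ is the projection of $x_0$ onto $K_i$.

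The functions $\psi_i(x)=(x_0-a_i)\cdot(x-x_0)$ therefore sum to zero and satisfy $\int f_ie^{\psi_i}\le e^{-|x_0-a_i|^2/2}$. Also $\sum_i|x_0-a_i|^2=\frac13\sum_{i<j}|a_i-a_j|^2\ge r^2$. Hölder's inequality gives
$$
\int(f_1f_2f_3)^{1/3}\le e^{-r^2/6}.
$$
Summing over pieces and using $\log N\le R$, we get $\int\min(p_k,p_l,p_h)\le N^3e^{-r^2/6}\le C\bar\rho/R^2$.

Finally, $\partial_u\bar T_k$ is the posterior covariance of $T$ and $u\cdot m$ within branch $k$. Since $T$ has diameter at most one, the weight $w=|\bar T_k-\bar T_l|^2$ lies in $[0,1]$ and satisfies (S1.1). Apply Lemma S1 to each pair of branches with $g(t)=1/\{2\cosh(t/2)\}$, and take the supremum over $\mu$. ∎

### S2.4 Proof of Proposition 3

(a) Affinity is jointly concave and invariant under the group, so averaging over the group cannot decrease it. Finite mixtures approximate the Haar mixtures in total variation.

(b) Product priors give the lower bound. For the upper bound, condition both mixtures on the first block. The conditional densities of the second block are mixtures over $A'$ and $B'$, so their affinity is at most $\rho(A',B')$. Then integrate over the first block.

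(c) Write $p_a=\mu(a)\phi(\cdot-a)$ and $q_b=\nu(b)\phi(\cdot-b)$. We have $\sqrt{pq}\le\sum_{a,b}\sqrt{p_aq_b}$, and the supremum over priors of the integral of this sum is $\|K\|_{\rm op}$.

At each $x$, the term formed from the largest $p_a$ and the largest $q_b$ is at most $\sqrt{pq}$. Every other term is at most $(p_ap_{a'})^{1/4}q_b^{1/2}$ for some $a'\ne a$, or the analogous expression with $b'\ne b$. The integral of the former is at most
$$
\exp\left\{-\frac{|a-a'|^2}{32}-\frac{|a-b|^2+|a'-b|^2}{16}\right\}\le e^{-s^2/32}\rho ,
$$
and the latter has the same bound. There are at most $2N^3$ such expressions.

(d) Part (c) gives $\rho\sim\sqrt N\,e^{-R^2/8}$. Take the vectors of $B$ along the coordinate axes, and decide for $B$ when $\max_jX_j>R/2+c$. The two errors are at most $N\Phi(-R/2-c)$ and $\Phi(-R/2+c)$. Both bounds are asymptotic to $e^{-c^2/2}\sqrt{2/\pi}\,\rho/R$. ∎

## S3. The hardest pair of sets

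Fix $d\ge2$. Let $\omega_d$ be the area of the unit sphere, and let $\sigma_{a,t}$ be the uniform probability measure on the sphere with centre $a$ and radius $t$. Formula (7) is equivalent to
$$
\kappa_d^2=\omega_d\,2^{-(d-1)}(4\pi)^{-(d-1)/2}.
$$
Put $\rho_*(r)=\kappa_dr^{(d-1)/2}e^{-r^2/8}$.

For finite measures, write $\mathcal H(\nu,\sigma)=\int\sqrt{d\nu\,d\sigma}$. This equals the infimum of $\sum_i\sqrt{\nu(S_i)\sigma(S_i)}$ over finite Borel partitions.

### S3.1 Only points and spheres contribute

**Lemma S3.** Along a sequence $R\to\infty$, let $\mu_R,\nu_R$ be priors of mass at most one, supported within distance $O(R)$ of the origin. Suppose their supports are at distance at least $r$, where $r/R\to t>0$. Suppose also that their images under $x\mapsto x/R$ converge weakly to measures $\mu,\nu$. Then
$$
\limsup\frac{\int\sqrt{p_{\mu_R}p_{\nu_R}}}{\rho_*(r)}\le\sum_a\sqrt{\mu\{a\}}\,\mathcal H(\nu,\sigma_{a,t})+\sum_b\sqrt{\nu\{b\}}\,\mathcal H(\mu,\sigma_{b,t}), \tag{S3.1}
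$$
where the sums run over the atoms of $\mu$ and $\nu$.

**Proof.** Rescaling by $r$ instead of $R$, we may assume $r=R$ and $t=1$. Let $\mathcal K$ be a closed ball containing all the rescaled supports. Put
$$
\mathcal Z=\{(a,b)\in\mathcal K^2:|a-b|=1\},\qquad\Pi=\mu\otimes\nu .
$$
For compact $E\subset\mathcal K^2$, define
$$
F_E(x)=\sum_{(a,b)\in RE}\mu_R(a)\nu_R(b)\phi(x-a)\phi(x-b),\qquad I(E)=\limsup\frac{\int\sqrt{F_E}}{\rho_*(R)} .
$$
The function $I$ is finitely subadditive, and the left side of (S3.1) is $I(\mathcal K^2)$.

Let $v(E)$ be the volume of the union of the segments $[a,(a+b)/2]$ over $(a,b)\in E\cap\mathcal Z$, divided by the volume of a ball of radius $1/2$.

**A. A mass–volume inequality.** We claim that
$$
I(E)^2\le\Pi(E\cap\mathcal Z)\,v(E). \tag{S3.2}
$$
For a term of $F_E$, put
$$
y=x-\tfrac12(a+b),\qquad\tau=\tfrac12(|a-b|-R)\ge0,\qquad u=(b-a)/|b-a| .
$$
Then
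$$
\phi(x-a)\phi(x-b)=(2\pi)^{-d}\exp(-R^2/4-R\tau-\tau^2-|y|^2).
$$
Keep only the terms with $\tau\le R^{-1/2}$ and $|y|\le R^{1/5}$. Call their sum $\widetilde F$, and let $U=\{\widetilde F>0\}$. The other terms sum to at most
$$
e^{-R^2/4}\exp[-\max\{R^{2/5},\operatorname{dist}(x,R\mathcal K)^2\}],
$$
whose square root has integral $o(e^{-R^2/8})$.

Let $h(x)=\operatorname{dist}(x,\operatorname{supp}\mu_R)-R/2$. For a retained term,
$$
R-|x-b|\le h(x)+R/2\le|x-a| .
$$
Expanding both norms gives $|h(x)-u\cdot y|\le\tau+|y|^2/R$. Thus $h^2=(u\cdot y)^2+o(1)$ uniformly, and $|h|=O(R^{1/5})$ on $U$. Gaussian integration and the portmanteau theorem give
$$
\int\widetilde Fe^{h^2/2}\le(2\pi)^{-d}e^{-R^2/4}\sqrt{2\pi}\,\pi^{(d-1)/2}\{\Pi(E\cap\mathcal Z)+o(1)\}. \tag{S3.3}
$$

For each atom $a'$ of $\mu_R$, consider the directions from $a'$ to the points of $U$ in its Voronoi cell. Let $\Omega_R$ be the sum over $a'$ of the spherical areas of these sets of directions. Polar coordinates in each cell give
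$$
\int_Ue^{-h^2/2}\le(1+o(1))\sqrt{2\pi}\,(R/2)^{d-1}\Omega_R. \tag{S3.4}
$$
The cells are convex and overlap only in null sets. The corresponding segments $[a',x]$ therefore fill a volume of at least $(1-o(1))\,\Omega_R(R/2)^d/d$.

Suppose $x\in U$ arises from the pair $(a,b)$ and lies in the cell of $a'$. Then $|a'-(a+b)/2|\le R/2+o(R)$ and $|a'-b|\ge R$. The parallelogram law gives $|a'-a|=o(R)$, uniformly. After rescaling, all the segments $[a',x]$ thus eventually lie in any prescribed neighbourhood of the compact set that defines $v(E)$. Hence $\limsup\Omega_R\le\omega_dv(E)$.

By Cauchy–Schwarz, $(\int\sqrt{\widetilde F})^2$ is at most the product of the integrals in (S3.3) and (S3.4). The constants multiply to $\rho_*(R)^2$, which proves (S3.2).

By symmetry, (S3.2) also holds with segments starting at $b$. Let $\tilde v$ be the smaller of the two normalized volumes.

Now take compact sets $E_1,\dots,E_n\subset\mathcal Z$. Apply (S3.2) to their closed $\delta$-neighbourhoods in $\mathcal K^2$, and to the complement of the union of their open $\delta$-neighbourhoods. Letting $\delta\downarrow0$ gives
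$$
I(\mathcal K^2)\le\sum_i\sqrt{\Pi(E_i)\tilde v(E_i)}+C_{\mathcal K}\sqrt{\Pi\Big(\mathcal Z\setminus\bigcup_iE_i\Big)} . \tag{S3.5}
$$

**B. Structure of the pairs at unit distance.** We show that, up to a $\Pi$-null set, $\mathcal Z$ is a countable union of compact products $P\times P'\subset\mathcal Z$. Write
$$
|a-b|^2-1=\hat a\cdot\check b,\qquad\hat a=(|a|^2-1,\,1,\,-2a),\qquad\check b=(1,\,|b|^2,\,b).
$$
Every finite measure on $\mathbb R^{d+2}$ is a countable sum of measures, each carried by a linear subspace and vanishing on all proper subspaces of it. To see this, remove the mass at zero, then the mass on the countably many lines of positive remaining mass, and continue upward in dimension.

Decompose the images of $\mu$ and $\nu$ in this way. Consider two components, carried by subspaces $H$ and $H'$. If $H\perp H'$, their preimages in $\mathcal K$ form a compact product contained in $\mathcal Z$. Otherwise, almost every $\hat a\in H$ is orthogonal only to a proper subspace of $H'$, so the orthogonal pairs are null by Fubini's theorem. This proves the assertion.

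Suppose both factors of such a product have at least two points. Then $(a-a')\cdot(b-b')=0$ for all $a,a'\in P$ and $b,b'\in P'$. Their affine hulls thus have dimensions $k,l\ge1$ with $k+l\le d$. Each factor also lies on a unit sphere, so $P$ and $P'$ lie on spheres of dimensions $k-1$ and $l-1$. The joining segments lie in a smooth image of a manifold of dimension $k+l-1<d$. Hence $\tilde v(P\times P')=0$.

Every other product of positive mass has a single atom as one factor. For an atom $a$ of $\mu$ and a compact set $S\subset\mathcal K$ on the unit sphere about $a$,
$$
\Pi(\{a\}\times S)=\mu\{a\}\,\nu(S),\qquad v(\{a\}\times S)=\sigma_{a,1}(S).
$$
The same holds for atoms of $\nu$, with the roles exchanged.

Choose finitely many products of zero volume and finitely many atom–sphere products that cover $\mathcal Z$ up to arbitrarily small mass. Partition each sphere so as nearly to attain the infimum for $\mathcal H$, and approximate the parts from inside by compact sets. Then (S3.5) yields (S3.1). ∎

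### S3.2 Proof of Theorem 4

**Upper bound.** Let $\mu,\nu$ be probability measures arising in Lemma S3 with $t=1$, and let $w_0,w_1$ be their total atomic masses. For each atom $a$ of $\mu$, let $S_a$ be the unit sphere about $a$, after removing the atoms of $\nu$ and the unit spheres about all other atoms of $\mu$. Since $d\ge2$, we have $\sigma_{a,1}(S_a)=1$. Hence
$$
\mathcal H(\nu,\sigma_{a,1})\le\sqrt{\nu(S_a)}. \tag{S3.6}
$$
The sets $S_a$ are disjoint and contain no atom of $\nu$. Applying Cauchy–Schwarz to both sums bounds the right side of (S3.1) by
$$
\sqrt{w_0(1-w_1)}+\sqrt{w_1(1-w_0)}\le1 .
$$
By passing to weakly convergent subsequences, we conclude that $\rho\le(1+o(1))\rho_*(R)$ uniformly over pairs at distance at least $R$ inside a cube of side $O(R)$.

Lemma S2 with $\ell=KR$, followed by $K\to\infty$, removes the restriction to a cube. Theorem 1, applied at the actual distance, gives the upper bound in (8).

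**Attainment.** Let $A=\{0\}$, and let $B$ be the sphere of radius $R$ about the origin. Put $Z(z)=\int e^{zu_1}\,d\sigma_{0,1}(u)$. Proposition 3(a) gives
$$
\rho=\omega_d(2\pi)^{-d/2}e^{-R^2/4}\int_0^\infty y^{d-1}e^{-y^2/2}\sqrt{Z(Ry)}\,dy .
$$
The bound $Z(z)\le e^z$ makes the range $|y-R/2|>\sqrt R$ negligible. On the remaining range use the Laplace expansion $Z(z)\sim\omega_d^{-1}(2\pi/z)^{(d-1)/2}e^z$. The resulting Gaussian integral gives $\rho\sim\rho_*(R)$, and Theorem 1 completes the proof of (8). The value agrees with [1, Proposition 8] at zero calibration.

**Converse.** Consider asymptotically extremal pairs of diameter $O(R)$, translated to lie near the origin. Take nearly optimal priors in (2). Every weak subsequential limit must give equality in the bounds above.

After exchanging the sets if necessary, (S3.6) is then an equality with positive sides for some atom $a$. This forces $\nu$ to be a positive multiple of $\sigma_{a,1}$ on $S_a$, so the support of $\nu$ contains the whole sphere. Compact subsets of the support of a weak limit are uniformly approximated by the supports along the sequence. Since this applies to every convergent subsequence, the assertion follows. ∎

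## S4. Arbitrary targets: proof of Theorem 5

Define $R$ by $\Phi(-R/2)=4s$, so that $R^2\sim8\log(1/s)$. We must show that the supremum in (10) is asymptotic to
$$
M_s=\pi\kappa_dR^{(d-1)/2}s .
$$
A point and a sphere of radius $R$, with targets $0$ and $1$, have $\mathcal S=s$. By Theorems 1 and 4 their risk is asymptotic to $M_s$. This proves the lower bound.

For the upper bound, put $\Delta(r)=\{4s/\Phi(-r/2)\}^{1/2}$. The assumption $\mathcal S\le s$ says that
$$
|T(\theta)-T(\theta')|\le\Delta(|m(\theta)-m(\theta')|). \tag{S4.1}
$$
The function $\Delta$ is increasing and $\Delta(R)=1$. Furthermore,
$$
\Delta(r')/\Delta(r)\to0\qquad\text{whenever }\lim r'/R<\lim r/R. \tag{S4.2}
$$

By Lemma S2 with $\ell=KR$ and $K\to\infty$, it suffices to prove $\limsup\mathcal B(\mu_R)/M_s\le1$ for probability priors $\mu_R$ whose means lie in $[0,K'R]^d$, with $K'$ fixed. The model may vary with $R$. Writing $p$ for the mixture density,
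$$
\mathcal B(\mu_R)=\frac12\sum_{\theta,\theta'}\mu_R(\theta)\mu_R(\theta')|T(\theta)-T(\theta')|^2\int\frac{\phi(x-m(\theta))\,\phi(x-m(\theta'))}{p(x)}\,dx. \tag{S4.3}
$$
Fix $\varepsilon\in(0,1)$, and split this sum at mean distance $\varepsilon R$.

### S4.1 Near pairs

Pairs at distance at most one contribute at most $\Delta(1)^2\le Cs$.

For distances in $(2^j,2^{j+1}]$, $j\ge0$, partition space into cubes of diameter $2^{j-2}$. Suppose cubes $Q,Q'$ contain such a pair. The means of the atoms in $Q$ and in $Q'$ then form two sets at some distance $r\in[2^{j-1},2^{j+1}]$. Comparison with a closest pair, using (S4.1), bounds every target gap between these cubes by $3\Delta(r)$.

Theorem 4, together with the trivial bound at bounded distances, gives $\mathcal E\le C_d(1+r)^{(d-1)/2}\Phi(-r/2)$ for any two sets at distance $r$. Let $p_Q$ be the mixture of the atoms with means in $Q$, and let $\mu_R(Q)$ be their mass. By (S0), the two cubes contribute at most
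$$
9\Delta(r)^2\int\min(p_Q,p_{Q'})\le C_d\,2^{j(d-1)/2}\,s\,\{\mu_R(Q)+\mu_R(Q')\}.
$$
Each cube has $O_d(1)$ partners. Summing over cubes and then over $2^j\le\varepsilon R$ shows that near pairs contribute at most
$$
\{C_d\,\varepsilon^{(d-1)/2}+o(1)\}M_s. \tag{S4.4}
$$

### S4.2 Far pairs

Pass to a subsequence along which the law of $m(\theta)/R$ converges weakly to a probability measure $\mu$. Choose a grid of half-open cubes $Q_k$ of diameter $\varepsilon/4$ whose boundaries are $\mu$-null. Only finitely many cubes are involved. Along a further subsequence, each $RQ_k$ contains the mean of an atom either for all $R$ or for none. Discard the empty cubes.

Every far pair lies in cubes $RQ_k,RQ_l$ with $\operatorname{dist}(Q_k,Q_l)\ge\varepsilon/2$. For such $k,l$, let $p_k,p_l$ be the two mixtures, let $r_{kl}$ be the distance between the two sets of atom means, and let $\Delta_{kl}$ be the largest target gap between their atoms. We may assume $r_{kl}/R\to t_{kl}\ge\varepsilon/2$. Put
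$$
I_{kl}=\frac{\int\sqrt{p_kp_l}}{\rho_*(r_{kl})},
$$
which is bounded by the upper bound in S3.2.

These two cubes contribute at most $\Delta_{kl}^2\int p_kp_l/(p_k+p_l)$ to (S4.3). Apply Lemma S1 with $\log N=O(\log R)$, and use $\sqrt{\pi/2}\,e^{-r^2/8}/r\sim\frac\pi2\Phi(-r/2)$. The contribution is at most
$$
2M_s\,\frac{\Delta_{kl}^2}{\Delta(r_{kl})^2}\left\{t_{kl}^{(d-1)/2}I_{kl}+o(1)\right\}. \tag{S4.5}
$$

By (S4.1) and (S4.2),
$$
\Delta_{kl}\le\Delta(r_{kl})+2\Delta(\varepsilon R/4)=(1+o(1))\Delta(r_{kl}).
$$
The ratio $\Delta_{kl}/\Delta(r_{kl})$ tends to zero in two cases.

1. The limiting distance satisfies $t_{kl}>1$. Here use $\Delta_{kl}\le1=\Delta(R)$ and (S4.2).
2. There are points $a,b,c\in\operatorname{supp}\mu$ such that $a\in\operatorname{int}Q_k$, $b\in\operatorname{int}Q_l$, $|a-b|=t_{kl}$, and $c$ lies in the open segment $(a,b)$. Choose atom means $a_R,b_R,c_R$ whose rescalings converge to these points. Then
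$$
\Delta_{kl}\le\Delta(|a_R-c_R|)+\Delta(|c_R-b_R|)+2\Delta(\varepsilon R/4)=o(\Delta(r_{kl})).
$$

Call the pair $\{k,l\}$ *active* if neither case occurs. By (S4.5), it remains to prove
$$
\sum_{\{k,l\}\text{ active}}\limsup I_{kl}\le\tfrac12. \tag{S4.6}
$$

### S4.3 Adding the solid angles

For an atom $a$ of $\mu$, let $k(a)$ be the index of its cube, and write $\sigma^{a,l}=\sigma_{a,t_{k(a)l}}$. Lemma S3 bounds the left side of (S4.6) by
$$
\sum_a\sqrt{\mu\{a\}}\sum_{l:\,\{k(a),l\}\text{ active}}\mathcal H(\mu|_{Q_l},\sigma^{a,l}). \tag{S4.7}
$$
Let $S_{a,l}$ be the part of the sphere carrying $\sigma^{a,l}$ that lies in $\operatorname{int}Q_l\cap\operatorname{supp}\mu$. Remove from it all atoms of $\mu$ and all spheres in (S4.7) with a different centre.

The complement of $S_{a,l}$ is the union of a $\mu|_{Q_l}$-null set and a $\sigma^{a,l}$-null set. Therefore
$$
\mathcal H(\mu|_{Q_l},\sigma^{a,l})\le\sqrt{\mu(S_{a,l})\,\sigma^{a,l}(S_{a,l})}.
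$$
The sets $S_{a,l}$ are pairwise disjoint and contain no atoms.

For fixed $a$, no ray from $a$ meets two of the sets $S_{a,l}$. Otherwise the nearer point would lie strictly between $a$ and the farther point, and the cube pair of the farther point would not be active. Hence $\sum_l\sigma^{a,l}(S_{a,l})\le1$.

Let $w$ be the total atomic mass of $\mu$. Cauchy–Schwarz, first in $l$ and then in $a$, bounds (S4.7) by
$$
\sum_a\sqrt{\mu\{a\}}\Big(\sum_l\mu(S_{a,l})\Big)^{1/2}\le\sqrt{w(1-w)}\le\tfrac12 .
$$
This proves (S4.6). With (S4.4) it gives $\limsup\mathcal B(\mu_R)/M_s\le1+C_d\varepsilon^{(d-1)/2}$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
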